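# Exact Learning Rates for Quantile Regression with a Coefficient-Based $l^q$-Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning rate, up to logarithmic factors, of quantile regression with the $\varepsilon$-insensitive pinball loss and an $l^q$ coefficient penalty, $1\le q\le2$. Sun, Li and Sun obtained the rate $m^{-r/2}$ for targets of regularity $r$. Under the same assumptions we prove the rate $m^{-\zeta}$, where $\zeta$ is explicit, always exceeds $r/2$, and equals $r$ when $r\le1/2$. A matching lower bound holds simultaneously for all values of the tuning parameters. The exponent is the same for every $q<2$ and can be strictly larger for $q=2$.

## 1 Introduction

Suppose that inputs range over a compact set $X\subset\mathbb R^n$ and responses over $[-1,1]$. We observe an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from a distribution $\rho$ with input marginal $\rho_X$. For a fixed $\tau\in(0,1)$, the object to be learned is the conditional $\tau$-quantile function $f_\rho$. It minimizes the risk

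$$\mathcal E(f)=\int\psi_\tau(f(x)-y)\,d\rho,\qquad \psi_\tau(t)=\max\{(1-\tau)t,\,-\tau t\}.$$

Steinwart and Christmann [17] derived learning rates for this problem in a reproducing kernel Hilbert space. Recent results cover general M-estimators with noise independent of the input [7], and algorithms in Banach spaces [13]. Xiang, Hu and Zhou [20] analysed the $\varepsilon$-insensitive loss

$$\psi^{(\varepsilon)}_\tau(t)=\max\{(1-\tau)(t-\varepsilon),\,-\tau(t+\varepsilon),\,0\},$$

which satisfies $0\le\psi_\tau-\psi_\tau^{(\varepsilon)}\le\varepsilon$. In all these works the hypothesis space is fixed in advance.

Coefficient-based schemes build it from the sample. Let $K$ be a continuous function on $X\times X$, not necessarily symmetric or positive semi-definite. For $\mathbf x=(x_i)_{i=1}^m$ and $\alpha\in\mathbb R^m$ put

$$S\alpha=S_{\mathbf x}\alpha=\frac1m\sum_{i=1}^m\alpha_iK(\cdot,x_i),\qquad |\alpha|_q=\Big(\frac1m\sum_{i=1}^m|\alpha_i|^q\Big)^{1/q}.$$

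For the least squares theory of such schemes, see [19, 14, 10, 15]. Our subject is the estimator

$$f_{\mathbf z}=S\alpha^{\mathbf z},\qquad \alpha^{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m\psi^{(\varepsilon)}_\tau(S\alpha(x_i)-y_i)+\lambda|\alpha|_q^q\Big\},\qquad 1\le q\le2.\tag{1}$$

The case $q=2$ was studied in [8] and the case $q=1$ in [9]. Sun, Li and Sun [18], whose coefficients are our $\alpha_i/m$, obtained the rate $m^{-r/2}$ for all $1\le q\le2$. We know of no better rate for (1) under their assumptions.

We find the exact exponent under those assumptions. The analysis in [18] compares $f_{\mathbf z}$ with a Monte Carlo discretization of an integral, which costs at least $m^{-1/2}$ in the bound. We correct the weights of this discretization and control the size of the correction. We then show that each remaining error term is really incurred by the algorithm.

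Section 2 states the assumptions and the two theorems. Section 3 bounds the hypothesis and sample errors. The upper bound is proved in Section 4 and the lower bound in Section 5.

## 2 Assumptions and Main Results

We write $P$ for expectation under $\rho$, $P_m$ for the sample mean, and $\|\cdot\|_s$ for the (quasi-)norm of $L^s_{\rho_X}$.

**Definition 1.** The projection of a function $f$ is $\pi(f)=\max\{-1,\min\{1,f\}\}$.

The noise condition comes from [17]. Our $\nu$ is called $p'$ in [18].

**Definition 2.** Let $0<p\le\infty$ and $1<\nu<\infty$. The distribution $\rho$ has a $\tau$-quantile of $p$-average type $\nu$ if, for almost every $x$, there are $a_x\in(0,2]$ and $b_x>0$ such that both intervals $(f_\rho(x)-s,f_\rho(x))$ and $(f_\rho(x),f_\rho(x)+s)$ have conditional probability at least $b_xs^{\nu-1}$ for $0\le s\le a_x$, and if $\gamma(x)=b_xa_x^{\nu-1}$ satisfies $\|\gamma^{-1}\|_p<\infty$.

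Errors are measured in $L^{p^*}_{\rho_X}$, where $p^*=p\nu/(p+1)$, with $p^*=\nu$ if $p=\infty$.

Let $L_Kh=\int K(\cdot,t)h(t)\,d\rho_X(t)$ and $T=L_KL_K^*$. The approximation condition is

$$f_\rho=T^rg_\rho\quad\text{for some }0<r\le1\text{ and }g_\rho\in L^2_{\rho_X}.\tag{2}$$

Let $N_2(F,t)$ be the supremum, over all empirical measures, of the $L^2$ covering number of $F$ at radius $t$. Put $B_R=B_R(\mathbf x)=\{S_{\mathbf x}\alpha:|\alpha|_q\le R\}$. The capacity condition is that, for some $0<\mu<2$,

$$\log N_2(B_1(\mathbf x),t)\le c_{\mu,K}\,t^{-\mu}\quad\text{for all }t>0\text{ and all finite tuples }\mathbf x.\tag{3}$$

These are conditions (13) and (16) of [18]. For the verification of (3) for smooth kernels, see [14].

Below, $c$ and $C$ denote positive constants that depend only on $\tau,q,r,\mu,p,\nu$ and on bounds for $\|K\|_\infty$, $c_{\mu,K}$, $\|g_\rho\|_2$ and $\|\gamma^{-1}\|_p$. Define

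$$\mathcal R(g)=\mathcal E(f_\rho+g)-\mathcal E(f_\rho),\qquad\theta=\frac{\min\{2,p^*\}}\nu,\qquad\vartheta=\frac{\min\{2-\mu,p^*\}}\nu,\qquad\omega=\frac1{2-\vartheta}.$$

The first inequality of the next proposition is the calibration inequality of [17].

**Proposition 1.** *If $g$ is bounded by a constant, then*

$$\|g\|_{p^*}^\nu\le C\mathcal R(g),\qquad P|g|^2\le C\|g\|_{p^*}^{\nu\theta},\qquad P|g|^{2-\mu}\le C\|g\|_{p^*}^{\nu\vartheta}.$$

*Proof.* The intervals in Definition 2 have conditional probability at least $\gamma(x)(s/2)^{\nu-1}$ for all $s\le2$. Integrating in $s$ gives $\mathcal R(g)\ge cP(\gamma|g|^\nu)$ when $|g|\le2$. By convexity the same holds under any constant bound on $g$. Hölder's inequality gives $\|g\|_{p^*}^\nu\le\|\gamma^{-1}\|_pP(\gamma|g|^\nu)$. Finally, $P|g|^s\le C\|g\|_{p^*}^{\min\{s,p^*\}}$ by Jensen's inequality or by boundedness. ∎

Set $a=\theta(r-\frac12)$ if $q=2$ and $r>\frac12$, and $a=0$ otherwise. The learning exponent is

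$$\boxed{\ \zeta=\min\{r,\zeta_1,\zeta_2\},\qquad\zeta_1=\frac{1+\nu a}{2-\vartheta+2(\nu-1)a},\qquad\zeta_2=\frac{4-\mu-\nu\vartheta}{4-\vartheta(2-\mu+\mu\nu)}.\ }$$

We also put

$$E=m^{-\zeta},\qquad D=\max\big\{m^{\frac12-r},\ E^{\frac a{1+\nu a}},\ (mE^\mu)^{-\frac1{2-\mu}}\big\},\qquad u=E/D^\nu.$$

**Proposition 2.** *We have $\frac12<\omega\le1$, $\omega\le\zeta_1<\frac\nu{2\nu-2}$ and $\omega<\zeta_2<\frac1\mu$, and $u$ is a negative power of $m$. If $r\le\frac12$, then $\zeta=r$ and $D=m^{1/2-r}$. If $r>\frac12$, then $D\le1$, with $D=1$ for $q<2$, and*

$$\text{(a) }u^a\le D,\qquad\text{(b) }mD^{2-\mu}E^\mu\ge1,\qquad\text{(c) }D^2u^\vartheta\le mE^2.\tag{4}$$

*In that case (a) or (b) is an equality, and (c) is an equality if $\zeta<r$.*

*Proof.* From $0<\vartheta\le1$ and $\nu\vartheta\le2-\mu$ we get $\frac12<\omega\le1$ and $\omega<\min\{\frac1\mu,\frac\nu{2\nu-2}\}$. The number $\zeta_1$ is the mediant of $\frac1{2-\vartheta}$ and $\frac\nu{2\nu-2}$ with weights $1$ and $a$. Likewise $\zeta_2$ is the mediant of $\frac1{2-\vartheta}$ and $\frac1\mu$ with weights $2-\mu$ and $2-\nu\vartheta$. This proves the bounds on $\zeta_1,\zeta_2$ and shows that the last two entries defining $D$ are at most 1. The stated values of $D$ follow, and $u\le E^{1/(1+\nu a)}$.

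For $r>\frac12$ the second entry is at least $m^{-a}\ge m^{1/2-r}$. Inequalities (a) and (b) say that $D$ is at least the second and third entry, respectively. Inequality (c) reads $D^{2-\nu\vartheta}\le mE^{2-\vartheta}$. For these two entries it is equivalent to $\zeta\le\zeta_1$ and to $\zeta\le\zeta_2$, respectively, with the same cases of equality. ∎

**Theorem 1.** *Assume (2) and (3), and let $\rho$ have a $\tau$-quantile of $p$-average type $\nu$. Take $\lambda=E/D^q$ and $0\le\varepsilon\le E$. For every $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$, every solution of (1) satisfies*

$$\|\pi(f_{\mathbf z})-f_\rho\|_{p^*}^\nu\le C\Big(\log\frac{3m}\delta\Big)^Cm^{-\zeta}.$$

**Theorem 2.** *For each $0<\mu<2$ there are a compact set $X$ and a continuous kernel $K$, satisfying (3) for all $q\in[1,2]$, with the following property. Fix $\tau,q,r,p,\nu$. For every large $m$ there is a distribution $\rho$ satisfying the assumptions of Theorem 1, with $\|g_\rho\|_2$ and $\|\gamma^{-1}\|_p$ bounded independently of $m$, such that with probability at least $1/2$,*

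$$\|\pi(f_{\mathbf z})-f_\rho\|_{p^*}^\nu\ge c\,m^{-\zeta}$$

*simultaneously for all $\lambda>0$, all $\varepsilon\ge0$ and all solutions of (1).*

Since $\zeta\ge\min\{r,\omega\}$, Theorem 1 improves the exponent $r/2$ of [9, 18] for all values of the parameters, and doubles it when $r\le\omega$. By Theorem 2, no choice of $\lambda$ and $\varepsilon$, even a data-driven one, gives a larger exponent.

For $q<2$ the exponent is $\min\{r,\omega\}$, so regularity beyond $\omega$ helps only when $q=2$. In the standard case $p=\infty$, $\nu=2$, the squared $L^2$ error has the exact exponent

$$\min\Big\{r,\frac2{2+\mu}\Big\}\quad(q<2),\qquad\qquad\min\Big\{r,\frac{4r}{4r+\mu},\frac4{4+\mu^2}\Big\}\quad(q=2).$$

Theorem 2 concerns the worst case of scheme (1). It does not exclude faster rates for other estimators or for particular kernels. We do not determine the logarithmic factor.

## 3 Estimates for Hypothesis Errors and Sample Errors

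In Sections 3 and 4, $\Lambda$ denotes a quantity $C\log^C(3m/\delta)$ that may change from line to line, and $U\lesssim V$ means $U\le\Lambda V$. Each random estimate holds with confidence $1-\delta$. We combine $O(\log 3m)$ such estimates, so the union bound only changes $\Lambda$. We often use the following consequence of Bernstein's inequality for a fixed function $\xi\ge0$:

$$P_m\xi\lesssim P\xi+\|\xi\|_\infty/m.\tag{5}$$

**Definition 3.** Let $(F_{\mathbf x})_{\mathbf x\in X^m}$ be classes of functions bounded by a constant, and let $A\ge1$. The family has size $(A,\mu)$ if, for each $\mathbf t\in X^{2m}$, the union $\bar F$ of the $F_{\mathbf x}$ over all $\mathbf x$ drawn without replacement from $\mathbf t$ satisfies $\log N_2(\bar F,t)\le At^{-\mu}$ for all $t>0$.

For such $\mathbf x$ we have $B_R(\mathbf x)\subset B_{2R}(\mathbf t)$. Hence $B_1$ has size $(C,\mu)$, and $\pi(B_R)-f_\rho$ has size $(CR^\mu,\mu)$ for $R\ge1$.

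One probability inequality will serve for both kinds of error. Its proof uses ghost-sample symmetrization, as in [5, 6], and a passage through the fat-shattering dimension to sup-norm covers, as in [16].

**Lemma 1.** *Let $(F_{\mathbf x})$ have size $(A,\mu)$ with $0<\mu<2$. Let $W:X\to[0,1]$, and assume $PW^{\mu/(\mu-1)}\le A/m$ if $\mu>1$. Suppose that $\ell(z,\cdot)$ is $W(x)$-Lipschitz and vanishes at 0. Put $\ell_f(z)=\ell(z,f(x))$ and $V_f=W^2|f|^{2-\mu}$. Then, for all $f\in F_{\mathbf x}$,*

$$|(P-P_m)\ell_f|\lesssim\sqrt{\frac Am\min\{PV_f,P_mV_f\}}+\frac Am.\tag{6}$$

*Proof.* After rescaling we may assume $|f|\le1$. Take an independent second sample with mean $P_m'$, and let $\bar F$ be the union associated with the $2m$ points.

*Step 1: sup-norm covers.* If $\bar F$ shatters $d$ points with margin $t$, the Varshamov–Gilbert bound gives $e^{d/8}$ functions that are $t$-separated in the empirical $L^2$ norm of those points. Hence $d\le CAt^{-\mu}$. By [1] (see [2, Theorem 12.8]), a $[-1,1]$-valued class of fat-shattering dimension $d$ at scale $t/4$ has, on $2m$ points, a sup-norm $t$-net of log-cardinality at most $C(1+d)\log^2(3m/t)$.

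Let $t_j=2^{-j}$ for $0\le j\le J=\lceil\log_2m\rceil$. On the $2m$ points, $\bar F$ thus has sup-norm $t_j$-nets of log-cardinality $\lesssim At_j^{-\mu}$.

*Step 2: chaining.* For $f\in\bar F$ let $g_j$ be a nearest element of the $j$th net, and put $f_j=g_j\mathbf 1\{|g_j|>2t_j\}$. Then $|f-f_j|\le3t_j$, and $f_j=0$ wherever $|f|\le t_j$. So $f_0=0$ and

$$|f_j-f_{j-1}|^2\le81t_j^2\,\mathbf 1\{|f|>t_j\}\le81t_j^\mu|f|^{2-\mu}.$$

Exchange the $i$th points of the two samples independently with probability $1/2$. This preserves their joint law, the class $\bar F$, and $P_m+P_m'$. Apply Hoeffding's inequality to the exchanges, with a union bound over $j$ and the pairs $(f_j,f_{j-1})$. It gives

$$|(P_m-P_m')(\ell_{f_j}-\ell_{f_{j-1}})|\lesssim\sqrt{At_j^{-\mu}\cdot t_j^\mu(P_m+P_m')V_f/m}.$$

Summing over $j$, we obtain for all $f\in\bar F$

$$|(P_m-P_m')\ell_f|\lesssim\sqrt{A(P_m+P_m')V_f/m}+1/m.\tag{7}$$

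Fix the first sample and any $f\in F_{\mathbf x}$. Since $\ell_f^2\le V_f$, the inequalities $|(P-P_m')\ell_f|\le2\sqrt{PV_f/m}$ and $P_m'V_f\le4PV_f$ hold together with conditional probability at least $1/2$. Therefore, with at most twice the failure probability of (7),

$$|(P-P_m)\ell_f|\lesssim\sqrt{A(P+P_m)V_f/m}+1/m\qquad\text{for all }f\in F_{\mathbf x}.\tag{8}$$

*Step 3: replacing the sum by the minimum.* Let $\varphi(x,t)=W^2\min\{|t|,1\}^{2-\mu}$ if $\mu\le1$, and $\varphi(x,t)=\min\{W^2|t|^{2-\mu},W|t|\}$ if $\mu>1$. It is $2W$-Lipschitz in $t$. In the first case $\varphi_f=V_f$, and in the second $0\le V_f-\varphi_f\le W^{\mu/(\mu-1)}$. Applying (8) to $\varphi/2$ and (5) to this remainder gives

$$|(P-P_m)V_f|\le\tfrac12(P+P_m)V_f+\Lambda A/m.$$

Thus $(P+P_m)V_f\le4\min\{PV_f,P_mV_f\}+\Lambda A/m$. Insert this into (8). ∎

Write $\mu_1=\max\{1,\mu\}$, so that $m^{-1/\mu_1}\le E$ by Proposition 2. If $\ell$ is 1-Lipschitz, then

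$$|(P-P_m)\ell_f|\lesssim\sqrt{\frac AmP|f|^{2-\mu}}+\Big(\frac Am\Big)^{1/\mu_1}.\tag{9}$$

For $A\le m$ this is Lemma 1 applied to $W\ell$ with the constant weight $W=(A/m)^{1-1/\mu_1}$. For $A>m$ it is trivial.

We turn to the hypothesis error. The space $\mathbb R^m$ carries the inner product of $|\cdot|_2$, so that $S^*v=(L_K^*v)|_{\mathbf x}$. For $r\le\frac12$, the construction below is essentially the reweighted quadrature of Bach [3].

**Proposition 3.** *There is $\alpha^0\in\mathbb R^m$ with*

$$|\alpha^0|_2\lesssim\max\{1,D\},\qquad(P+P_m)|S\alpha^0-f_\rho|\lesssim E.$$

*If $r>\frac12$, there is also $v^0\in L^2_{\rho_X}$ with $\|v^0\|_2\le CD^{1-\frac1{2r-1}}$ and $|\alpha^0-S^*v^0|_2\lesssim D$.*

*Proof.* For $m^{-1/2}\le s\le1$ define

$$v_s=T^{r-1}\mathbf 1_{(s^2,\infty)}(T)g_\rho,\qquad h_s=L_K^*v_s,\qquad h=h_{m^{-1/2}}.$$

The spectral theorem and the boundedness of $K$ give

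$$\|v_s\|_2+\|h_s\|_\infty\le Cs^{2r-2},\qquad\|L_Kh-f_\rho\|_2\le Cm^{-r}\le CE.\tag{10}$$

We use the following duality. Suppose that $e\in L^2_{\rho_X}$ satisfies

$$\langle e,v\rangle\lesssim D|S^*v|_2+E\|v\|_2\qquad\text{for all }v.\tag{11}$$

The right side is the support function of the closed convex set $\{Sb+e':|b|_2\le D,\ \|e'\|_2\le E\}$. Hence there is $b$ with $|b|_2\lesssim D$ and $\|e-Sb\|_2\lesssim E$.

*Case $r\le\frac12$.* For i.i.d. vectors $\xi_i$ of norm at most $\kappa$ in a separable Hilbert space, the operator Bernstein inequality gives, with confidence $1-\delta$ and for all $v$,

$$\mathbb E\langle\xi_1,v\rangle^2\le\frac4m\sum_i\langle\xi_i,v\rangle^2+\frac{C\kappa^2\log(3m/\delta)}m\|v\|^2$$

(see the appendix of [12]). With $\xi_i=K(\cdot,x_i)$ this yields $\|L_K^*v\|_2\lesssim|S^*v|_2+m^{-1/2}\|v\|_2$. Also $\|h\|_2\le Cm^{1/2-r}=CD$ and $Dm^{-1/2}=E$. So $e=L_Kh$ satisfies (11), and we take $\alpha^0=b$.

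*Case $r>\frac12$.* Put $\bar\mu=\max\{\mu,4(1-r)\}<2$. Then

$$mD^{2-\bar\mu}E^{\bar\mu}\ge1.\tag{12}$$

For $\bar\mu=\mu$ this is (4b). For $\bar\mu=4(1-r)$ it follows from $D\ge m^{1/2-r}$ and $E\ge m^{-r}$. Since $D\le1$, it implies $\zeta\le1/\bar\mu$.

We have $\|h-h_s\|_2\le Cs^{2r-1}$. Together with (10) and Chebyshev's inequality, this gives $\rho_X(|h|>Cs^{2r-2})\le s^2$. Since $|h|\le Cm^{1-r}$, integration and (5) give

$$(P+P_m)|h|^k\lesssim1\qquad\text{for each fixed finite }0<k\le1/(1-r).\tag{13}$$

When $r=1$, this holds for all finite $k$ because $h$ is bounded by a constant.

Next, the class $\Phi=\{L_K^*v:\|v\|_2\le1\}$ has size $(C,\bar\mu)$. Indeed, for any tuple $\mathbf t$, the ellipsoid $\{S_{\mathbf t}\alpha:|\alpha|_2\le1\}$ lies in $B_1(\mathbf t)$. By (3) and the law of large numbers applied to finite packings, its entropy in $L^2_{\rho_X}$ is at most $Ct^{-\mu}$. The restriction of $\Phi$ to $\mathbf t$ is an isometric ellipsoid, because $S_{\mathbf t}$ and $S_{\mathbf t}^*$ have the same nonzero singular values. As $\Phi$ is bounded, $\mu$ may be replaced by $\bar\mu$.

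Take $M=\Lambda mE$, with $\Lambda$ large enough that $W=|h|/M\le1$. If $\bar\mu>1$, put $k=\min\{\frac{\bar\mu}{\bar\mu-1},\frac1{1-r}\}$. Then $(mE)^k\ge m$, so after enlarging $\Lambda$, (13) gives $PW^{\bar\mu/(\bar\mu-1)}\le PW^k\le1/m$.

Lemma 1 therefore applies to $\Phi$ with exponent $\bar\mu$ and $\ell(z,t)=h(x)t/M$. For $\phi=L_K^*v\in\Phi$ it gives

$$|(P-P_m)(h\phi)|\lesssim\sqrt{\frac{P_m(h^2|\phi|^{2-\bar\mu})}m}+E\lesssim\frac{|S^*v|_2^{1-\bar\mu/2}}{\sqrt m}+E\lesssim D|S^*v|_2+E.$$

The second step uses Hölder's inequality and (13) with $k=4/\bar\mu$. The third uses (12) and the weighted AM–GM inequality. Thus $e=L_Kh-S(h|_{\mathbf x})$ satisfies (11). We take $\alpha^0=h|_{\mathbf x}+b$, and $|\alpha^0|_2\lesssim1$ by (13).

Let $v^0=v_s$ with $s=D^{1/(2r-1)}\in[m^{-1/2},1]$. Its norm is bounded by (10). By (5), $P_m(h-h_s)^2\lesssim D^2+m^{1-2r}\le2D^2$, so $|\alpha^0-S^*v^0|_2\lesssim D$.

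*The empirical error.* In both cases $g=S\alpha^0-f_\rho$ satisfies $\|g\|_2\lesssim E$. Apply (9) with $\ell(z,t)=|t|$ to the family $(B_R-f_\rho)/R$, where $R=\Lambda\max\{1,D\}$. If $r\le\frac12$, we get $|(P-P_m)|g||\lesssim Dm^{-1/2}=E$. If $r>\frac12$, then $P|g|^{2-\mu}\lesssim E^{2-\mu_1}$ and $1/m\le E^{\mu_1}$, which give the same bound. ∎

For the rest of this section and in the next, let

$$\ell_g(z)=\psi_\tau(f_\rho(x)+g(x)-y)-\psi_\tau(f_\rho(x)-y),$$

so that $P\ell_g=\mathcal R(g)$.

**Proposition 4.** *(i) Fix $R\ge1$. For all $g\in\pi(B_R)-f_\rho$,*

$$\mathcal R(g)\le2P_m\ell_g+\Lambda(R^\mu/m)^\omega.$$

*(ii) If $r>\frac12$, then $\mathcal R(g)\le2P_m\ell_g+\Lambda E$ for all $g\in B_D$.*

*Proof.* (i) Put $s=R^\mu/m$. The claim is trivial for $s>1$. For $s\le1$, use (9), Proposition 1 and $\omega\le1/\mu_1$ to get $|(P-P_m)\ell_g|\lesssim\sqrt{s\mathcal R(g)^\vartheta}+s^\omega$. Young's inequality finishes the proof.

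(ii) Put $\xi=\mathcal R(g)/E$. Proposition 1 gives $\|g/D\|_{p^*}^\nu\le C\xi u$. Since $g/D\in B_1$ is bounded by a constant, it also gives

$$P|g/D|^{2-\mu}\le C(\xi u)^\vartheta,\qquad\|g\|_2\le CD(\xi u)^{\theta/2}.\tag{14}$$

Apply (9) on $B_1$ to the loss $\ell(z,Dt)/D$. By (4c),

$$|(P-P_m)\ell_g|\lesssim D\sqrt{(\xi u)^\vartheta/m}+Dm^{-1/\mu_1}\le E(\xi^{\vartheta/2}+1).$$

Young's inequality applies again. ∎

## 4 Error Bound and Convergence Rates

*Proof of Theorem 1.* Comparing $\alpha^{\mathbf z}$ with $\alpha^0$ in (1), and using Proposition 3 and $\varepsilon\le E$, we get

$$P_m\ell_{f_{\mathbf z}-f_\rho}+\lambda|\alpha^{\mathbf z}|_q^q\le\lambda|\alpha^0|_q^q+\Lambda E.\tag{15}$$

*Case 1: $q<2$ or $r\le\frac12$.* Here $D\ge1$, so the right side of (15) is $\lesssim E$. Moreover $(D^\mu/m)^\omega\le E$. For $r>\frac12$ this holds because $D=1$ and $\zeta\le\zeta_1=\omega$. For $r\le\frac12$ it holds because $(D^\mu/m)^\omega\le(D^2/m)^{1/2}=E$.

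Let $g=\pi(f_{\mathbf z})-f_\rho$ and $k=\max\{1,|\alpha^{\mathbf z}|_q/D\}$. Comparison with $\alpha=0$ gives $k\le m$. Use Proposition 4(i) at the radii $2^jD$, $0\le j\le\lceil\log_2m\rceil$. Since projection does not increase the pinball loss, (15) yields

$$\mathcal R(g)+Ek^q\lesssim Ek^{\mu\omega}.$$

As $\mu\omega<1\le q$, we get $k\lesssim1$ and $\mathcal R(g)\lesssim E$. Proposition 1 gives the claim.

*Case 2: $q=2$ and $r>\frac12$.* We localize around $\alpha^0$ and move the linear part of the penalty onto $v^0$, as is customary with source conditions in inverse problems [4]. Put

$$b=\alpha^{\mathbf z}-\alpha^0,\qquad k=\max\{1,|b|_2/D\},\qquad g=Sb/k\in B_D.$$

By convexity, the Lipschitz property, Proposition 3 and (15),

$$kP_m\ell_g\le P_m\ell_{Sb}\le P_m\ell_{f_{\mathbf z}-f_\rho}+\Lambda E\le\Lambda E-\lambda|b|_2^2-2\lambda\langle\alpha^0-S^*v^0,b\rangle-2k\lambda\langle v^0,g\rangle.$$

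We have $\lambda|b|_2^2\ge E(k^2-1)$ and $\lambda|\langle\alpha^0-S^*v^0,b\rangle|\lesssim kE$. With $\xi=\mathcal R(g)/E$, (14) and (4a) give

$$\lambda|\langle v^0,g\rangle|\le CED^{-\frac1{2r-1}}(\xi u)^{\theta/2}\le CE\xi^{\theta/2}.$$

Divide by $kE$ and use Proposition 4(ii). The result is $\xi+k\lesssim1+\xi^{\theta/2}$. Since $\theta\le1$, both $\xi$ and $k$ are $\lesssim1$, and so $\|Sb\|_{p^*}^\nu\lesssim E$. Finally,

$$|\pi(f_{\mathbf z})-f_\rho|\le|Sb|+e,\qquad e=\min\{2,|S\alpha^0-f_\rho|\},$$

and $\|e\|_{p^*}^\nu\le Pe^\nu\le2^{\nu-1}Pe\lesssim E$ because $p^*\le\nu$. ∎

## 5 Sharpness of the Convergence Rates

In this section $m$ is large and $\eta=E^{1/\nu}$. Constants do not depend on $m,\lambda,\varepsilon$, and $\asymp$ denotes equality up to constants. For $N$ a power of two, let $M_N$ be the Sylvester–Hadamard matrix of order $N$, whose first row consists of ones. Put $b_N=N^{1/2-1/\mu}$.

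Call a finite matrix *elementary* if, after deleting zero rows and columns, it is either an outer product of two vectors with entries in $[-1,1]$, or $sb_N$ times a submatrix of $M_N$ with $|s|\le1$.

**Lemma 2.** *There are a compact set $X_0$ and a continuous function $K_0$ on $X_0\times X_0$ such that every sum of seven elementary matrices is a matrix of values of $K_0$. Moreover, the kernel $K((x',x''),(t',t''))=K_0(x',t'')$ on $X=X_0\times X_0$ satisfies (3) for all $q\in[1,2]$.*

*Proof.* Let $I$ consist of 0 and the points $e_{N,j}=1/(N+j)$, where $N$ is a power of two and $1\le j\le N$. Put $k(e_{N,i},e_{N,j})=b_NM_N(i,j)$, and $k=0$ elsewhere on $I\times I$. This function is continuous because $b_N\to0$. On $X_0=([-1,1]\times I)^7$ define

$$K_0\big((s_l,e_l)_l,(s_l',e_l')_l\big)=\sum_{l=1}^7s_ls_l'\,k(e_l,e_l').$$

The first claim is immediate. Since $|\alpha|_1\le|\alpha|_q$, the second follows once the absolutely convex hull of the functions $k(\cdot,e)$ has entropy $O(t^{-\mu})$.

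On the group $\{e_{N,j}\}_j$, this is the hull of $N$ functions bounded by $b_N$. If $t\ge b_N$, one ball covers it. Otherwise Maurey's sampling argument [11] gives, for any probability measure on the group, a $t$-net of at most $\binom{2N+d}d$ averages, where $d=\lceil b_N^2/t^2\rceil$. With $s=tN^{1/\mu}$, the logarithm of this number is at most

$$Ct^{-\mu}\min\{s^\mu,s^{\mu-2}\}\log(2+s+1/s).$$

These bounds sum over dyadic $N$ to $O(t^{-\mu})$. The product of the nets for the conditional measures on the groups is a $t$-net on $I$. ∎

*Proof of Theorem 2.* We choose a block diagonal matrix with at most four blocks, which use at most $1+2+1+3$ elementary matrices. Every pair $(\lambda,\varepsilon)$ will fail on one of the blocks.

**The distribution.** Let $\rho_X$ be the product of a law on the rows and a law on the columns. The function $f_\rho$ and the law of the noise $y-f_\rho$ depend only on the row. Unless stated otherwise, each row and each column has mass $1/10$. The remaining mass goes to a zero row, on which $f_\rho=0$, and to a zero column.

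On each block, $f_\rho$ will be zero or an eigenfunction of $T$ whose norm is at most a constant times the $r$th power of its eigenvalue. This gives (2). We will also have $|f_\rho|\le\frac12$, so $|\pi(f)-f_\rho|\ge\min\{|f-f_\rho|,\frac12\}$. In particular, an error of $c\eta$ on rows of constant total mass proves the required bound.

For $0<\xi\le1$, let $V$ have distribution function $t^{\nu-1}$ on $[0,1]$ with probability $\xi$, and let $V=1$ otherwise. For $s_\pm\in(0,1]$, let $Q(s_-,s_+,\xi)$ be the mixture of the laws of $-s_-V$ and $s_+V$ with weights $\tau$ and $1-\tau$. This noise satisfies Definition 2 with $a_x=1$ and

$$\gamma\ge c\min\{1,\ \xi\max\{s_-,s_+\}^{1-\nu}\}.\tag{16}$$

The default noise is $Q(\frac12,\frac12,1)$.

**Reduction of the algorithm.** Let $\varpi_j$ be the empirical frequency of column $j$, and let $\beta_j$ be the sum of $\alpha_l/m$ over the sample points in that column. The values of $f=S\alpha$ on the rows are obtained by applying the matrix to $\beta$. By Jensen's inequality, the least penalty for a given $\beta$ is $\lambda\sum_j\varpi_j^{1-q}|\beta_j|^q$, where unsampled columns are omitted and have $\beta_j=0$. Hence (1) separates over the blocks.

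Apart from one rare column in Block II, all rows and columns will have mass at least $m^{c-1}$. We use the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities. With probability tending to one, all their frequencies are $1+o(1)$ times their masses. On the same event, the empirical distribution function $\hat F$ of $y$ in each row is uniformly within $o(1)$ of the true one. For rows of mass $1/10$ this error is $o(\eta^{\nu-1})$, because $\zeta<\nu/(2\nu-2)$. We work on this event.

The *slope* of a row at $t$ is the right derivative of its average $\varepsilon$-insensitive loss, namely

$$(1-\tau)\hat F(t-\varepsilon)-\tau\big(1-\hat F(t+\varepsilon)\big).$$

It is nondecreasing in $t$ and lies between $\hat F(t-\varepsilon)-\tau$ and $\hat F(t+\varepsilon)-\tau$. For $\varepsilon\le\eta$ we obtain two facts.

- **(S1)** For a row of mass $1/10$ with default noise, the slope is $O(\eta^{\nu-1})$ when $|t-f_\rho|\le2\eta$.
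- **(S2)** For a row with noise $Q(s,\frac12,1)$, the slope is at most $-\tau(1-\tau)/2$ when $t<f_\rho-s+\varepsilon$, and at most $o(1)$ when $t\le f_\rho+o(1)$.

**Block I: large parameters.** Take the $1\times1$ matrix $(1)$, with $f_\rho=\eta$ and noise $Q(\frac12,\frac\eta2,1)$. At $t=\eta/2$ the slope is nonnegative if $\varepsilon\ge\eta$, and at least $-C\eta^{\nu-1}$ otherwise. The penalty has derivative at least $c\lambda\eta^{q-1}$ there. So, for a large constant $C_1$, we have $f_{\mathbf z}\le\eta/2$ on this row unless

$$\varepsilon\le\eta\qquad\text{and}\qquad\lambda\le C_1\eta^{\nu-q}.\tag{17}$$

From now on we assume (17).

**Block II: an unsampled centre.** Let $\sigma=C_2\eta^{\nu-1}$. Take two rows $\mathsf a,\mathsf b$, a column $(\sigma,1)^\top$, and a rare column $(1,-\sigma)^\top$ of mass $1/(10m)$. The columns are orthogonal, so $f_\rho=m^{-r}(1,-\sigma)^\top$ is an eigenfunction with eigenvalue $\asymp1/m$. Give row $\mathsf a$ the noise $Q(m^{-r}/2,\frac12,1)$.

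With probability at least $0.9$ the rare column is not sampled, and then $f_{\mathbf z}=\beta(\sigma,1)^\top$. Suppose that $\beta\le\eta$ and $\sigma\beta<\varepsilon+m^{-r}/2$. By (S1), (S2) and (17), the objective has right derivative at most $(-cC_2+C+CC_1)\eta^{\nu-1}$ at $\beta$. For large $C_2$ this is negative, which contradicts minimality. Hence

$$f_{\mathbf z}(\mathsf b)-f_\rho(\mathsf b)\ge\beta\ge c\eta\min\{1,(\varepsilon+m^{-r})/E\}.$$

If $\zeta=r$, the proof is complete with these two blocks.

Assume now that $\zeta<r$. Then $r>\frac12$, $\zeta<1$ and $D^2u^\vartheta=mE^2$. By the last display we may also assume $\varepsilon\le c_1E$, where $c_1\le1$ is a small constant fixed below.

For $\chi\in\{\vartheta,\theta\}$ define $(w,H)=(1,\eta)$ if $\chi<p^*/\nu$, and $(w,H)=(u^\chi,D)$ if $\chi=p^*/\nu$. Then $E\le w\le1$, $H\le D\le1$, and

$$w^{\nu/p^*}H^\nu=E,\qquad\xi_0:=\frac E{wH}=w^{1/p}H^{\nu-1}\le1.$$

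An error of $cH$ on rows of mass $cw$ therefore suffices. By (16), noise of scale $\asymp H$ with $\xi\asymp\xi_0$, placed on rows of mass at most $w$, keeps $\|\gamma^{-1}\|_p$ bounded.

**Block III: small $\lambda$.** Use $\chi=\vartheta$, and let $N$ be the largest power of two not exceeding $(D/H)^\mu$. Then $NwH^2\asymp D^2u^\vartheta=mE^2$. Either $N=1$, or $w=1$ and $N\asymp m\eta^{2\nu-2}\to\infty$. Take the matrix $b_NM_N$, with row masses $w/(10N)$ and column masses $1/(10N)$. Let $f_\rho=0$ and let the noise be $Q(H,H,c_2\xi_0)$.

Let $Z_i$ be the sum of $(\tau-\mathbf 1\{y_l<0\})/m$ over the sample points in row $i$. Let $n_0$ count the points in the block with $|y_l|<H$. If $\hat R$ is the block's contribution to the empirical pinball risk, then

$$0\le\hat R(f)-\hat R(0)+\sum_iZ_if(i)\le Hn_0/m\qquad\text{whenever }|f|\le H.\tag{18}$$

We have $\mathbb EZ_i=0$ and $\mathbb EZ_i^2\asymp w/(Nm)\asymp(E/(NH))^2$. Each $Z_i$ obeys the central limit theorem, since $mw/N\to\infty$. If $N\to\infty$, then $\sum|Z_i|$ has mean $\asymp\sqrt{N/m}$ and, by bounded differences, variance $O(1/m)$. In either case, for a small $c_0$ and with probability at least $0.9$,

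$$H\sum_i|Z_i|\ge c_0E,\qquad NH^2\sum_iZ_i^2\le CE^2,\qquad Hn_0/m\le c_0E/2.$$

The last two bounds use Markov's inequality. The law of $(Z_i)$ does not depend on $c_2$, so $c_2$ can be chosen small after $c_0$.

The function $f(i)=H\operatorname{sgn}Z_i$ has coefficients with $\sum\beta_j^2\le H^2/b_N^2$. Its penalty is thus at most $C\lambda(\sqrt NH/b_N)^q\le C\lambda D^q$. Suppose that $\lambda\le c_3E/D^q$, with $c_1$ and $c_3$ small. Comparison with this function gives $\hat R(f_{\mathbf z})\le\hat R(0)-c_0E/4$.

Clipping at $\pm H$ does not increase $\hat R$. By (18) and the Cauchy–Schwarz inequality,

$$\frac1N\sum_i\min\{|f_{\mathbf z}(i)|/H,1\}^2\ge c.$$

So $|f_{\mathbf z}|\ge cH$ on a constant fraction of these rows, as required.

**Block IV: the remaining $\lambda$.** We are left with $\lambda\ge c_3E/D^q$. By Proposition 2, one of the following three cases applies. In each, $c_4$ is a small constant.

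*(a) $q<2$.* Here $D=1$. Take the rows $\mathsf c=(1,\frac12)$ and $\mathsf b=c_4\eta(-\frac12,1)$. They are orthogonal, so $f_\rho=\frac12\mathbf 1_{\mathsf c}$ is an eigenfunction with eigenvalue $\asymp1$. It corresponds to $\beta^*=(\frac25,\frac15)$.

The direction $(\frac12,-1)$ leaves $f(\mathsf c)$ unchanged. In this direction, $|\beta_1|^q+|\beta_2|^q$ has derivative $q5^{1-q}(2^{q-2}-1)<0$ at $\beta^*$. By continuity and (S1), throughout a fixed neighbourhood of $\beta^*$ the objective has directional derivative at most $-c\lambda+Cc_4E<0$. So the minimizer lies outside this neighbourhood. This means that $|f_{\mathbf z}(\mathsf c)-\frac12|\ge c$ or $|f_{\mathbf z}(\mathsf b)|\ge c\eta$.

*(b) $q=2$ and $D=u^a$.* Use $\chi=\theta$, so that $wH^2=D^2u^\theta\le mE^2$. Take the $1\times1$ matrix $(c_4H/D)$, with row mass $w/10$, $f_\rho=H/2$ and noise $Q(\frac H2,\frac H2,\xi_0)$. The eigenvalue is $\asymp u^\theta$, and the norm of $f_\rho$ on the block is $\asymp Du^{\theta/2}=u^{\theta r}$, as (2) requires.

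As in (18), the oscillation of the empirical pinball risk over $[0,H]$ has expectation at most $C(H\sqrt{w/m}+Hw\xi_0)\le CE$. With probability at least $0.9$ it is therefore at most $CE$, with $C$ independent of $c_4$. Any value in $[H/4,H]$ has penalty at least $\lambda D^2/(16c_4^2)\ge c_3E/(16c_4^2)$. For small $c_4$ such a value has a larger objective than 0. Hence $|f_{\mathbf z}-f_\rho|\ge H/4$ on this row.

*(c) $q=2$ and $mD^{2-\mu}E^\mu=1$.* Let $N$ be the largest power of two not exceeding $mD^2=(D/E)^\mu$. Then

$$N\to\infty,\qquad N\le m^{1-c},\qquad N^{-1/\mu}\asymp E/D,\qquad b_N\asymp E\sqrt m.$$

Take columns $1,\dots,N$ of equal mass and total mass $1/10$, and one more column $\star$. Take rows $\mathsf a_2,\dots,\mathsf a_N$ of equal mass and total mass $1/10$, and two more rows $\mathsf b,\mathsf c$. The entries are:

| | column $j\le N$ | column $\star$ |
|---|---|---|
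| row $\mathsf a_i$ | $c_4b_NM_N(i,j)$ | $C_3\eta^{\nu-1}$ |
| row $\mathsf b$ | $0$ | $1$ |
| row $\mathsf c$ | $1$ | $0$ |

Again $f_\rho=\frac12\mathbf 1_{\mathsf c}$ is an eigenfunction with eigenvalue $\asymp1$. Give the rows $\mathsf a_i$ the noise $Q(E^2,\frac12,1)$. We may assume $f_{\mathbf z}(\mathsf c)\in[\frac14,\frac34]$, since otherwise we are done.

Let $\varpi=\sum_{j\le N}\varpi_j$ and $n_1=m\varpi\asymp m$. For $j\le N$ write $\beta_j=f_{\mathbf z}(\mathsf c)\varpi_j/\varpi+d_j$, so that $\sum d_j=0$. Then

$$f_{\mathbf z}(\mathsf a_i)=c_4b_Nf_{\mathbf z}(\mathsf c)\frac{U_i}{n_1}+e_i+C_3\eta^{\nu-1}\beta_\star,\tag{19}$$

where $U_i=m\sum_jM_N(i,j)\varpi_j$ and $e=c_4b_NM_Nd$.

Given $n_1$, the variables $U_2,\dots,U_N$ are pairwise independent sums of $n_1$ independent random signs, because the rows of $M_N$ are orthogonal. By the central limit theorem and Chebyshev's inequality, with probability tending to one at least 15% of them satisfy $U_i\le-\sqrt{n_1}$. On these rows the first term of (19) is at most $-2c'c_4E$, where $c'$ does not depend on $c_4$ or $C_3$.

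Let $\bar e^{\,2}=N^{-1}\sum e_i^2=c_4^2b_N^2\sum d_j^2$. Replacing $d$ by 0 raises the empirical risk by at most $\bar e$. It lowers the penalty by $\lambda\sum d_j^2/\varpi_j\ge\lambda N^{2/\mu}\bar e^{\,2}/c_4^2$. Minimality therefore gives

$$\bar e\le c_4^2N^{-2/\mu}/\lambda\le Cc_4^2E/c_3.$$

For small $c_4$, the first two terms of (19) thus sum to at most $-c'c_4E$ on at least 10% of the rows $\mathsf a_i$.

Suppose that $\beta_\star\le c'c_4\eta/(2C_3)$. On those rows $f_{\mathbf z}\le-c'c_4E/2<-E^2$, so by (S2) their slopes are at most $-\tau(1-\tau)/2$. Since $b_N\to0$ and $\bar e\to0$, all but $o(N)$ of the other rows $\mathsf a_i$ have $f_{\mathbf z}\le o(1)$, and hence slope at most $o(1)$. The remaining slopes are at most 1.

By (S1) and (17), the right derivative of the objective in $\beta_\star$ is then at most $(-cC_3+C+CC_1)\eta^{\nu-1}$. This is negative for large $C_3$, a contradiction. Hence $f_{\mathbf z}(\mathsf b)=\beta_\star\ge c\eta$, whereas $f_\rho(\mathsf b)=0$.

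None of the events used above depends on $\lambda$ or $\varepsilon$, and their intersection has probability at least $0.7-o(1)$. This proves Theorem 2. ∎
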